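# Converse Lyapunov theorems for nabla discrete systems with time-varying fractional order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability proofs for nabla fractional order systems rest on inequalities for convex Lyapunov functions, and these inequalities survive when the order varies in time. This paper shows that, for time-varying order, convex Lyapunov functions are also necessary. Consider a nonlinear Caputo or Grünwald–Letnikov system with a continuous right-hand side and a well-posed implicit step. Its origin is locally asymptotically stable, uniformly over initial segments and over all order sequences in an interval $(0,\bar\alpha)$, if and only if it has a smooth convex local Lyapunov function. Global versions are proved, and the usual gradient test is shown to be equivalent to Mittag-Leffler stability that is uniform in the step size as well. The order must be allowed to approach zero, since the global converse fails otherwise. For a constant order, a converse is obtained when the memory length and an on–off gain vary. The order sequences for which the Riemann–Liouville Lyapunov inequality holds are also determined.

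## 1. Introduction

The direct method is the main tool for the stability analysis of nonlinear fractional order systems. It was formulated in [1], and a complete proof of its class-$\mathcal K$ version was given recently in [2]. As there is no simple chain rule, the method is applied through an upper bound for the fractional derivative of the Lyapunov function. Such a bound is known for quadratic functions [3] and for general convex functions [4,5].

Wei, Chen, Liu and Wang [6] established five bounds of this type for nabla differences. They observed that the bounds persist for a finite memory and, in the Caputo and Grünwald–Letnikov cases, for a time-varying order. They left the Riemann–Liouville case with time-varying order open, and they asked for more ways of designing Lyapunov functions.

These results give sufficient conditions, and they do not say when a suitable function exists. For integer order, this is settled by the converse theorems of Massera and his successors [7,8]. The functions supplied by those theorems need not be convex, so they cannot be used in the fractional inequalities. Converse results for a constant fractional order were obtained for continuous-time Caputo systems in [9] and for linear time-invariant nabla systems in [10]. They do not characterize the existence of a convex function of the current state. Convex hulls yield such functions for linear inclusions of integer order [11,12], where linearity makes convexity automatic. For nonlinear difference inclusions, convexity is a stronger certificate than stability alone [13]. To the best of my knowledge, no stability property of nonlinear fractional systems has been shown to be equivalent to the existence of a convex Lyapunov function.

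This paper identifies such a property: stability that is uniform with respect to the time-varying order. The implicit step is assumed to be well posed, and stability is also uniform over initial segments, as is usual for Volterra difference equations [14]. The contributions are as follows.

i) By scheduling the order alone, the memory can be made to evaluate any finite nested sequence of convex combinations and system steps, to any accuracy (Lemma 2).

ii) Uniform asymptotic stability and Mittag-Leffler stability, over all order sequences in $(0,\bar\alpha)$, are characterized by smooth convex Lyapunov functions (Theorems 1 and 2). When the step size is also arbitrary, the characterization is exactly the gradient test used in [6] (Theorem 3).

iii) A converse is proved for each constant order when the memory length and an on–off gain vary (Theorem 4), and the Riemann–Liouville question of [6] is answered (Theorem 5).

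Section 2 fixes the definitions. Section 3 contains the results and proofs. Section 4 gives examples, two of which show the role of the hypotheses, and Section 5 concludes.

## 2. Preliminaries

Throughout, $B_r$ is the closed ball of radius $r$ about the origin, co denotes the convex hull, $\nabla$ is the backward difference, and $V'$ is the gradient of $V$, written as a row. A function $V:\mathbb R^n\to[0,\infty)$ is called *admissible* if it is convex, of class $C^\infty$, and vanishes exactly at the origin. Convexity then makes it radially unbounded.

Put
$$q_j(\alpha)=\prod_{i=1}^{j}\Big(1-\frac\alpha i\Big),\qquad p_j(\alpha)=q_{j-1}(\alpha)-q_j(\alpha),$$
so that $\sum_{j\ge0}q_js^j=(1-s)^{\alpha-1}$ and $1-\sum_{j\ge1}p_js^j=(1-s)^\alpha$. For $0<\alpha<1$, both sequences are positive and decrease to zero, and
$$\sum_{j\ge1}p_j=1,\qquad \sum_{j>\ell}p_j=q_\ell. \tag{1}$$
Comparison with the harmonic sum gives
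$$\log q_\ell(\alpha)=-\alpha\log(1+\ell)+O(\alpha),\tag{2}$$
uniformly for $\ell\ge0$ and $0<\alpha\le1/2$.

**Definition 1** ([6]). Let $x(0),x(1),\dots$ be a sequence, $k\ge1$ and $\alpha(k)\in(0,1)$. The Caputo and Grünwald–Letnikov differences are
$${}^{\rm C}\nabla^{\alpha(k)}x(k)=\sum_{j=0}^{k-1}q_j(\alpha(k))\nabla x(k-j),\qquad
{}^{\rm G}\nabla^{\alpha(k)}x(k)=x(k)-\sum_{j=1}^{k}p_j(\alpha(k))x(k-j).$$

Extend $x$ to negative times by $x(0)$ in the Caputo case and by $0$ in the Grünwald–Letnikov case. Both differences then take the form
$$\nabla^{\alpha(k)}x(k)=x(k)-M_kx,\qquad M_kx=\sum_{j\ge1}p_j(\alpha(k))\,x(k-j).\tag{3}$$
Thus $M_kx$ is a convex combination of past values and, possibly, the origin. The symbol $\nabla^{\alpha(k)}$ stands for either definition.

The system under study is
$$\nabla^{\alpha(k)}x(k)=h\,f(x(k),d(k)),\qquad k>k_0.\tag{4}$$
Here $k_0\ge0$ and the *initial segment* $x(0),\dots,x(k_0)$ are arbitrary. The parameter $d(k)$ takes arbitrary values in a compact metric space $D$, which is a single point for an autonomous system. The function $f:\mathbb R^n\times D\to\mathbb R^n$ is continuous, with $f(0,d)=0$. The step size is $h=1$ unless stated otherwise. The following well-posedness assumption is used.

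**(W)** The equation $x-hf(x,d)=y$ has a unique solution $x=J_d(y)$, and this solution is continuous in $(y,d)$.

For example, (W) holds if $f$ is one-sided Lipschitz with constant $L$ and $hL<1$. Under (W), system (4) reads $x(k)=J_{d(k)}(M_kx)$.

Fix $\bar\alpha\in(0,1]$. In the next two definitions, all constants and comparison functions must be independent of $k_0$, of the initial segment, of $d(\cdot)$, and of the order sequence $\alpha(\cdot)$, whose values lie in $(0,\bar\alpha)$.

The speed of convergence depends on the orders. It is measured by the discrete Mittag-Leffler function $E$, defined by $E=1$ on $[0,k_0]$ and $\nabla^{\alpha(k)}E=-E$ afterwards. Note that $0<E\le1$.

**Definition 2.** The origin is

- *stable* if for each $\varepsilon>0$ there is $\delta>0$ such that solutions with initial segment in $B_\delta$ stay in $B_\varepsilon$;
- *attractive from $B_r$* if for each $\varepsilon>0$ there is $\eta>0$ such that solutions with initial segment in $B_r$ satisfy $|x(k)|\le\varepsilon$ whenever $E(k)\le\eta$.

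It is *locally uniformly asymptotically stable* (locally UAS) if it is stable and attractive from some $B_r$. It is *globally UAS* if it is stable and, for every $r$, it is attractive from $B_r$ and the solutions with initial segment in $B_r$ are uniformly bounded.

**Definition 3.** System (4) is *Mittag-Leffler stable* if there are $\gamma_1,\gamma_2\in\mathcal K_\infty$ and $\lambda>0$ such that every solution satisfies $\gamma_1(|x(k)|)\le w(k)$ for $k>k_0$, where
$$w(k)=\gamma_2(|x(k)|)\quad(k\le k_0),\qquad \nabla^{\alpha(k)}w(k)=-\lambda h\,w(k)\quad(k>k_0).\tag{5}$$

For $k_0=0$ and a constant order, this is a discrete form of the estimate in [1].

These definitions imply ordinary convergence when $\alpha(k)\ge\underline\alpha>0$. Indeed, suppose that $v\ge0$, that $v\le A$ up to time $k_1$, and that $v(k)\le\kappa M_kv$ afterwards, with $\kappa<1$. Splitting $M_k$ at lag $N$ and using induction on $m$ gives
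$$v(k)\le A\Big(\kappa^m+\frac{q_N(\underline\alpha)}{1-\kappa}\Big),\qquad k>k_1+mN.\tag{6}$$
In particular, $E(k)\to0$ and $w(k)\to0$.

The direct method takes the following form. For its antecedents, see [4–6].

**Lemma 1.** *Let $V$ be admissible. Then*
$$\nabla^{\alpha(k)}V(x(k))\le V(x(k))-V\big(x(k)-\nabla^{\alpha(k)}x(k)\big)\le V'(x(k))\nabla^{\alpha(k)}x(k).\tag{7}$$
*Suppose that $(1+h)V(x(k))\le V(M_kx)$ and $\nabla^{\alpha(k)}w=-hw$ for $k>k_0$, and that $V(x(k))\le w(k)$ for $k\le k_0$. Then $V(x(k))\le w(k)$ for all $k$.*

*Proof.* Jensen's inequality gives $V(M_kx)\le M_k(V\circ x)$, which is the first inequality in (7). The second is the tangent inequality. The last assertion follows by induction, because $(1+h)w(k)=M_kw$ and $M_k$ has nonnegative weights. ∎

## 3. Main Results

### 3.1. Convexification by the order

Let $\mathcal J$ be a family of continuous maps of $\mathbb R^N$ into itself, and let $S\subset\mathbb R^N$ be nonempty. Write $\mathcal J(X)=\bigcup_{J\in\mathcal J}J(X)$ and define
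$$T_1=\mathcal J(\operatorname{co}S),\qquad T_{m+1}=T_1\cup\mathcal J(\operatorname{co}T_m),\qquad T=\bigcup_mT_m.$$
The sets $T_m$ increase, and each convex combination involves finitely many points. Hence
$$\mathcal J(\operatorname{co}T)\subset T.\tag{8}$$
A *trajectory from $S$* is a finite sequence with $z(k)\in S$ for $k\le k_0$ and $z(k)=J_k(M_kz)$ for $k_0<k\le k_1$, where $J_k\in\mathcal J$ and $k_1>k_0$.

**Lemma 2.** *For either definition and every $\bar\alpha\in(0,1]$, each point of $T$ is a limit of final values of trajectories from $S$ whose orders lie in $(0,\bar\alpha)$.*

The idea comes from (2). For small $\alpha$, the weights $p_j(\alpha)$ are spread over the lags with $\log j$ comparable to $1/\alpha$. The order therefore selects a part of the past, and the lengths of the time intervals in that part determine the weights.

*Proof.* i) *The tree.* Let $\zeta\in T$. Unfolding the definition of $T$ gives a finite rooted tree with labels $\zeta_v$. The root has label $\zeta$, and the leaves have labels in $S$. Each inner node $v$ satisfies
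$$\zeta_v=J_v\Big(\sum_{c\text{ child of }v}\theta_c\zeta_c\Big),\qquad J_v\in\mathcal J,\quad\theta_c>0,\quad\sum_c\theta_c=1.$$
The children of a node are either all leaves or all inner nodes.

List the groups of siblings as $G_1,\dots,G_s$. Put the groups of inner nodes first, in breadth-first order, and the groups of leaves last. Number the root $0$, and number the other nodes $1,\dots,P$ group by group. Every child then has a larger number than its parent, and the leaves have the largest numbers.

ii) *The schedule.* Let $R$ be large. If $c\in G_g$ is not the last node of its group, define $t_c>0$ by
$$1-e^{-t_c}=\sum_{c'\in G_g,\ c'\le c}\theta_{c'}.$$
For the last node of each group, put $t_c=\sqrt R$. Set
$$L_0=1,\qquad L_c=\lceil\exp(t_cR^{g})\rceil\quad(c\in G_g).$$
For large $R$, one has $L_0\le L_1\le\dots\le L_P$.

Starting at time $0$, lay out consecutive intervals $I_P,I_{P-1},\dots,I_0$, where $I_c$ has $L_c$ instants. On the interval of a leaf $c$, put $z(k)=\zeta_c$. These intervals come first and form the initial segment. On the interval of an inner node $v$ whose children form $G_g$, take
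$$\alpha(k)=R^{-g},\qquad J_k=J_v.$$
All orders are below $\bar\alpha$ for large $R$.

iii) *The weights.* Fix such a node $v$ and an instant $k\in I_v$. For $c\ge v$, let $\ell_c$ be the number of instants before $k$ in $I_v\cup\dots\cup I_c$. These instants are the lags $1,\dots,\ell_c$. By (1), their total weight in (3) is $1-q_{\ell_c}(R^{-g})$. Moreover, $\ell_c\le(P+1)L_c$, and $\ell_c\ge L_c$ if $c>v$.

Let $c_0\ge v$ be the number immediately preceding the group $G_g$. Then $\log(1+\ell_{c_0})\le R^{g-1/2}+O(1)$. As $R\to\infty$, formula (2) gives
$$q_{\ell_{c_0}}(R^{-g})\to1,\qquad q_{\ell_c}(R^{-g})=e^{-t_c}(1+o(1))\quad(c\in G_g),$$
uniformly in $k\in I_v$. Consequently, the weight $q_{\ell_{c-1}}-q_{\ell_c}$ of $I_c$ tends to $\theta_c$ for each $c\in G_g$. The total weight of all other instants, including the negative ones, tends to zero.

iv) *Convergence.* It remains to show that $\max_{k\in I_v}|z(k)-\zeta_v|\to0$ for every $v$. This holds for the leaves. Let $v$ be an inner node, and assume it for all $c>v$. Let $A$ bound the norms of the labels. For large $R$, all values before $I_v$ have norm at most $A+1$.

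If the values in $I_v$ before $k$ also obey this bound, part iii) gives
$$\Big|M_kz-\sum_c\theta_c\zeta_c\Big|\le\eta_R,$$
where $\eta_R\to0$ does not depend on $k$. By continuity of $J_v$, it follows that $|z(k)-\zeta_v|\le\eta_R'$, where $\eta_R'\to0$ does not depend on $k$ either. Once $\eta'_R\le1$, the bound $A+1$ propagates through $I_v$ by induction on $k$. This proves the claim for $v$. The case $v=0$ is the lemma. ∎

The Lyapunov functions obtained from Lemma 2 are convex but need not be smooth. The next lemma adapts the classical mollification and patching argument (see, e.g., [8]) so that convexity is preserved.

**Lemma 3.** *Let $U:\mathbb R^n\to[0,\infty)$ be convex and vanish exactly at the origin.*

*i) There is an admissible $V$ such that $2U(x)\le U(y)$ implies $2V(x)\le V(y)$.*

*ii) Suppose that $U'(x)f(x,d)\le-U(x)$ for all $d$ at every point where $U$ is differentiable. Then there is an admissible $V$ with $V'(x)f(x,d)\le-V(x)$ for all $x$ and $d$.*

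*Proof.* For $i\in\mathbb Z$, put $a_i=2^{i/2}$ and $Q_i=\{U\le a_i\}$. These sets are compact. Let $U_\epsilon$ be the mollification of $U$ by an even nonnegative kernel. It is smooth and convex, satisfies $U_\epsilon\ge U$, and tends to $U$ locally uniformly.

For each $i$, choose $b\in(a_i,a_{i+1})$ and a smooth convex $\chi\ge0$ that vanishes exactly on $(-\infty,b]$. Put $\psi_i=\chi(U_\epsilon)$. Taking $\epsilon$ small and multiplying $\chi$ by a large constant gives
$$\psi_i=0\ \text{ on }Q_i,\qquad\psi_i\ge1\ \text{ where }U\ge a_{i+1}.$$

In case ii), recall that $U$ is locally Lipschitz and that $f$ is uniformly continuous on compact sets. Hence $U_\epsilon'f\le-U_\epsilon+b/2$ on $Q_{i+2}\times D$ for small $\epsilon$. Since $\chi(t)\le\chi'(t)(t-b)$, one obtains $\psi_i'f+\psi_i\le-\frac b2\chi'(U_\epsilon)$ on that set. After a further rescaling of $\chi$,
$$\psi_i'f+\psi_i\le0\ \text{ on }Q_{i+2},\qquad \psi_i'f+\psi_i\le-1\ \text{ where }a_{i+1}\le U\le a_{i+2}.\tag{9}$$

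In both cases, let $N_{l,i}=\max_{Q_{i+2}\times D}(\psi_l+|\psi_l'f|)$. Put $c_0=1$, and choose $c_{-1},c_{-2},\dots>0$ successively so small that
$$c_l\|\psi_l\|_{C^{|l|}(B_{|l|})}\le2^l,\qquad c_lN_{l,i}\le2^{l-i-1}c_i\quad(l<i\le0).$$
The first condition makes $\sum_{l\le0}c_lN_{l,i}$ finite for every $i$. Therefore $c_1,c_2,\dots$ can be chosen successively so large that
$$\sum_{l<i}c_lN_{l,i}\le c_i/2\qquad\text{for all }i\in\mathbb Z.\tag{10}$$
Define $V=\sum_ic_i\psi_i$. The terms with $i>0$ form a locally finite sum. The remaining terms converge locally uniformly with all derivatives. Thus $V$ is admissible.

For i), the case $y=0$ is trivial. Otherwise $a_{i+1}\le U(y)\le a_{i+2}$ for some $i$, so $V(y)\ge c_i$. If $2U(x)\le U(y)$, then $x\in Q_i$. Only the terms with $l<i$ contribute to $V(x)$, and (10) gives $V(x)\le c_i/2$.

For ii), the case $x=0$ is trivial. If $a_{i+1}\le U(x)\le a_{i+2}$, then (9) and (10) give $V'f+V\le c_i/2-c_i<0$. ∎

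### 3.2. Converse theorems

In this subsection, either of the two definitions and any $\bar\alpha\in(0,1]$ may be fixed.

**Theorem 1.** *Assume (W) with $h=1$, and consider the inequality*
$$2V(J_d(y))\le V(y)\qquad\text{for all }d\in D.\tag{11}$$

*i) The origin is locally UAS if and only if some admissible $V$ satisfies (11) for all $y$ in some ball $B_r$, $r>0$.*

*ii) The origin is globally UAS if and only if every ball lies in a compact convex set $Z$ such that $J_d(Z)\subset Z$ for all $d$, and some admissible $V$, which may depend on $Z$, satisfies (11) on $Z$.*

*Proof.* i) Suppose first that $Z\ni0$ is convex, that $J_d(Z)\subset Z$ for all $d$, and that (11) holds on $Z$. A solution with initial segment in $Z$ stays in $Z$, and Lemma 1 gives
$$V(x(k))\le E(k)\max_{l\le k_0}V(x(l)).\tag{12}$$
If (11) holds on $B_r$, this applies to any sublevel set $Z=\{V\le c\}\subset B_r$ with $c>0$. Sufficiency follows.

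For necessity, it suffices to prove the following claim: *if the origin is attractive from $B_r$, then some admissible $V$ satisfies (11) on $B_r$.*

Put $\mathcal J=\{J_d:d\in D\}$ and
$$Z_0=B_r,\qquad X_{m+1}=\mathcal J(Z_m),\qquad Z_{m+1}=\operatorname{co}X_{m+1}.$$
The sets $Z_m$ are compact and convex, and they contain the origin.

Apply Lemma 2 in $\mathbb R^{n+1}$ to the maps $(y,w)\mapsto(J_d(y),w/2)$ and the set $S=B_r\times\{1\}$. The trajectories from $S$ are precisely the pairs $(x,E)$, where $x$ is a solution with initial segment in $B_r$. By induction, $X_m\times\{2^{-m}\}\subset T_m$. Let $\varepsilon>0$, and let $\eta$ be given by attractivity. If $2^{-m}<\eta$, the approximating trajectories end with $E<\eta$, so $X_m\subset B_\varepsilon$. Hence $Z_N\subset B_\varepsilon$ for some $N\ge1$.

Next construct functions
$$\phi_m(y)=c_m\big(\operatorname{dist}(y,Z_m)-\delta_m\big)_+,\qquad m=N,N-1,\dots,0,$$
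starting from $c_N=1$ and $\delta_N=\varepsilon$. Suppose that $\phi_{m+1}$ has been chosen. Since $\mathcal J(Z_m)\subset Z_{m+1}$, compactness gives $\delta_m>0$ such that $\phi_{m+1}(J_d(y))=0$ for all $d$ whenever $\operatorname{dist}(y,Z_m)\le2\delta_m$. Choose $c_m>0$ with
$$c_m\delta_m\ge2\max_{B_r\times D}\phi_{m+1}(J_d(y)).$$
Then $2\phi_{m+1}(J_d(y))\le\phi_m(y)$ on $B_r$. Also, $\phi_0=0$ on $B_r$.

Summing over $m$ shows that $W_\varepsilon=\phi_1+\dots+\phi_N$ satisfies (11) on $B_r$. This function is nonnegative, convex and Lipschitz. It vanishes at the origin and is positive outside $B_{2\varepsilon}$. Therefore
$$U=\sum_{i\ge1}2^{-i}\,W_{1/i}/\operatorname{Lip}(W_{1/i})$$
is finite and convex, vanishes exactly at the origin, and satisfies (11) on $B_r$. Lemma 3 i) completes the proof of the claim.

ii) Sufficiency follows from the invariance of $Z$ and (12). For necessity, fix $\rho>0$ and $d_0\in D$. Choose $r$ such that $x-f(x,d_0)\in B_r$ for all $x\in B_\rho$. Apply Lemma 2 to $\mathcal J$ and $S=B_r$. Then $B_\rho\subset T_1$, and $T$ is bounded because the solutions starting in $B_r$ are uniformly bounded.

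The closure $Z$ of $\operatorname{co}T$ is compact and convex and contains $B_\rho$. By (8) and continuity, $J_d(Z)\subset Z$ for all $d$. The claim in part i), applied to a ball containing $Z$, supplies $V$. ∎

The estimate in Definition 3 is equivalent to the existence of a single global function.

**Theorem 2.** *Assume (W) with $h=1$. System (4) is Mittag-Leffler stable if and only if there is an admissible $V$ with*
$$2V(x)\le V(x-f(x,d))\qquad\text{for all }x\in\mathbb R^n,\ d\in D.\tag{13}$$
*In that case, $\nabla^{\alpha(k)}V(x(k))\le-V(x(k))$ along every solution.*

*Proof.* i) Suppose that (13) holds. Choose $\gamma_1,\gamma_2\in\mathcal K_\infty$ with $\gamma_1(|x|)\le V(x)\le\gamma_2(|x|)$. Lemma 1 gives Definition 3 with $\lambda=1$, and (7) gives the last assertion.

ii) Suppose that the system is Mittag-Leffler stable. The step size is kept in the notation for use in Theorem 3. Apply Lemma 2 to
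$$(y,w)\mapsto\Big(J_d(y),\frac w{1+\lambda h}\Big),\qquad S=\{(y,\gamma_2(|y|)):y\in\mathbb R^n\}.$$
The trajectories from $S$ are the pairs $(x,w)$ of Definition 3. Their final values lie in the closed set $\{\gamma_1(|x|)\le w\}$, so $T$ lies in this set too. Define
$$U_h(x)=\inf\{w:(x,w)\in\operatorname{co}T\}.$$
The set $T_1$ contains the point $\big(x,\gamma_2(|x-hf(x,d)|)/(1+\lambda h)\big)$ for every $x$ and $d$. Thus $U_h$ is finite and convex, and
$$0\le U_h(x)\le\gamma_2(|x-hf(x,d)|).\tag{14}$$
If $(x-hf(x,d),w)\in\operatorname{co}T$, then (8) gives $(x,w/(1+\lambda h))\in T$. Taking the infimum over $w$ yields
$$(1+\lambda h)\max\{U_h(x),\gamma_1(|x|)\}\le U_h(x-hf(x,d)).\tag{15}$$
By (14), $U_h(0)=0$. Every $y\ne0$ equals $x-hf(x,d)$ for some $x\ne0$, so (15) gives $U_h(y)>0$.

Now take $h=1$, and choose $p\ge1$ with $(1+\lambda)^p\ge2$. The convex function $U_1^p$ satisfies (13). Lemma 3 i) replaces it by an admissible function. ∎

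The next theorem identifies the exact scope of the test used in [6].

**Theorem 3.** *Assume (W) for every $h\in(0,\bar h]$, where $\bar h>0$. The following are equivalent.*

*a) System (4) is Mittag-Leffler stable for every constant $h\in(0,\bar h]$, with $\gamma_1,\gamma_2,\lambda$ independent of $h$.*

*b) There is an admissible $V$ with*
$$V'(x)f(x,d)\le-V(x)\qquad\text{for all }x\in\mathbb R^n,\ d\in D.\tag{16}$$

*Proof.* If b) holds, convexity gives $V(x-hf(x,d))\ge(1+h)V(x)$ for every $h>0$. Lemma 1 then gives a).

Suppose that a) holds. By (14), the convex functions $U_h$ are locally bounded, uniformly in $h$. Along a sequence $h\to0$, they therefore converge locally uniformly to a convex function $U$ [15, Theorem 10.9]. Formulas (14) and (15) give
$$\gamma_1(|x|)\le U(x)\le\gamma_2(|x|).$$
For $t\ge h$, convexity and (15) yield
$$U_h(x-tf(x,d))-U_h(x)\ge\frac th\big(U_h(x-hf(x,d))-U_h(x)\big)\ge\lambda t\,U_h(x).$$
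Let $h\to0$, then divide by $t$ and let $t\to0$. It follows that $U'f\le-\lambda U$ wherever $U$ is differentiable. Apply Lemma 3 ii) to $U^p$ with $p=\max\{1,1/\lambda\}$. ∎

**Remark 1.** The Lyapunov conditions in Theorems 1–3 involve neither $\bar\alpha$ nor the choice of definition. Hence stability for all order sequences in an arbitrarily short interval $(0,\bar\alpha)$, under one definition, implies the same kind of stability for all order sequences in $(0,1)$, under both definitions.

For switched linear systems, the even powers treated in [6, Corollary 1] are already sufficient.

**Corollary 1.** *Let $D$ be finite, $f(x,d)=A_dx$, and $\bar h\max_d\|A_d\|<1$. Property a) of Theorem 3 holds if and only if there are an integer $m\ge1$ and vectors $l_1,\dots,l_s$ spanning $\mathbb R^n$ such that*
$$V(x)=\sum_{i=1}^s(l_i^{\rm T}x)^{2m}$$
*satisfies $V'(x)A_dx<0$ for all $x\ne0$ and all $d$.*

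*Proof.* Under a), inequality (16) makes $\dot x=A_{d(t)}x$ uniformly asymptotically stable under arbitrary switching. By [12], every such system has a Lyapunov function of the stated form. Conversely, homogeneity gives $V'A_dx\le-cV$ for some $c>0$. A sufficiently high integer power of $V$ then satisfies (16). ∎

### 3.3. Finite memory and the Riemann–Liouville definition

A converse is also available at a constant order if the length of the memory varies. Fix $\alpha\in(0,1)$ and consider the finite-memory Caputo system
$$\sum_{j=0}^{K(k)}q_j(\alpha)\nabla x(k-j)=h(k)f(x(k),d(k)),\qquad 0\le K(k)<k,\quad h(k)\in\{0,1\}.\tag{17}$$
The value $h(k)=0$ represents a dropout. The left-hand side has the form (3), with
$$M_kx=\sum_{j\ge1}p_j\,x\big(\max\{k-j,\,k-K(k)-1\}\big).$$
In Definition 3, use this operator and the gain $h(k)$ in (5), and require uniformity over $K(\cdot)$ and $h(\cdot)$ in place of $\alpha(\cdot)$.

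**Theorem 4.** *Assume (W) with $h=1$, and fix any $\alpha\in(0,1)$. System (17) is Mittag-Leffler stable if and only if some admissible $V$ satisfies (13).*

*Proof.* The proof of Lemma 1 applies unchanged, which gives sufficiency. For necessity, it is enough to prove the conclusion of Lemma 2 for the present operator, when trajectories may also use the identity map. Part ii) of the proof of Theorem 2 then applies.

i) Let a trajectory end at time $k$, and let $i<k$ and $\theta\in[0,1]$. The first step is to extend the trajectory so that it ends arbitrarily close to $(1-\theta)z(k)+\theta z(i)$. Only the identity map is used.

Take $L$ steps with $K=0$. These hold the value $z(k)$ until time $k'=k+L$. For $l>k'$, take $K(l)=l-i-1$. Put $v(l)=z(l)-z(i)$ for $l>i$, and $v(l)=0$ otherwise. Then
$$v(l)=\sum_{j\ge1}p_jv(l-j),\qquad l>k'.$$
Let $g_t=q_t(1-\alpha)$ be the coefficients of $(1-s)^{-\alpha}$. They decrease from $1$ to $0$, and $\sum_{j=0}^tg_{t-j}q_j=1$. Generating functions give
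$$v(k'+1+t)=\sum_{j=0}^tg_{t-j}F_j,\qquad F_j=\sum_{l\le k'}p_{k'+1+j-l}\,v(l).$$

The instants $l\le k$ contribute at most $c\,p_{L+1+j}$ to $|F_j|$, where $c=\sum_{l\le k}|v(l)|$ does not depend on $L$. The holding interval contributes $(q_j-q_{j+L})(z(k)-z(i))$. Therefore
$$\big|z(k'+1+t)-(1-\sigma_t)z(k)-\sigma_tz(i)\big|\le c\,q_L,\qquad \sigma_t=\sum_{j=0}^tg_{t-j}q_{j+L}.$$
Here $\sigma_0=q_L$, and $\sigma_t-\sigma_{t-1}\le q_L$ because $g$ decreases. Also,
$$1-\sigma_t=\sum_{j=0}^tg_{t-j}(q_j-q_{j+L})\to0,$$
since $q_j-q_{j+L}$ is summable in $j$ and $g_t\to0$. Hence some $\sigma_t$ is within $q_L$ of $\theta$. Letting $L\to\infty$ completes the first step.

ii) By repeating i), a trajectory can be extended to end arbitrarily close to any convex combination of its earlier values. One more step with $K=0$ applies any chosen map in $\mathcal J$. Given the tree in the proof of Lemma 2, put its leaf labels in the initial segment and evaluate the inner nodes in this way, children before parents. By continuity, the final value can be made arbitrarily close to the label of the root. ∎

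It remains to consider the Riemann–Liouville difference with time-varying order [6]. For $k\ge1$, it is
$${}^{\rm R}\nabla^{\alpha(k)}x(k)=\sum_{j=0}^kq_j(\alpha(k))x(k-j)-\sum_{j=0}^{k-1}q_j(\alpha(k-1))x(k-1-j).$$
The outer difference acts on the order as well. For a constant order, this operator equals the Grünwald–Letnikov difference. The role of kernel monotonicity for continuous-time variable-order derivatives is studied in [16].

**Theorem 5.** *Fix $k\ge1$, and put $\alpha=\alpha(k)$ and $\beta=\alpha(k-1)$, both in $(0,1)$. The inequality*
$${}^{\rm R}\nabla^{\alpha(k)}V(x(k))\le V'(x(k))\,{}^{\rm R}\nabla^{\alpha(k)}x(k)\tag{18}$$
*holds for every sequence and every differentiable convex $V$ with $V(0)=0$ if and only if*
$$q_k(\alpha)\le q_{k-1}(\beta)\qquad\text{and}\qquad q_k(\alpha-1)\ge q_{k-1}(\beta-1).\tag{19}$$
*If (19) fails, then (18) already fails for $V(x)=x^2$ and some scalar sequence.*

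*Proof.* The difference equals $x(k)-\sum_{j=1}^kr_jx(k-j)$, where $r_j=q_{j-1}(\beta)-q_j(\alpha)$. Put $r_0=1-\sum_{j=1}^kr_j$. If $r_0,\dots,r_k\ge0$, Jensen's inequality proves (18) as in Lemma 1, with weight $r_0$ at the origin.

For $V(x)=x^2$, the right-hand side of (18) minus the left-hand side is
$$r_0x(k)^2+\sum_{j=1}^kr_j\big(x(k)-x(k-j)\big)^2.$$
The quantities being squared can be chosen independently. Thus nonnegativity of all the $r_j$ is also necessary.

Since $\sum_{j=0}^kq_j(\alpha)=q_k(\alpha-1)$, the condition $r_0\ge0$ is the second inequality in (19). If $\alpha\ge\beta$, then $r_1,\dots,r_k$ are all positive. If $\alpha<\beta$, the ratio $q_j(\alpha)/q_{j-1}(\beta)$ increases with $j$. In both cases, $r_1,\dots,r_k\ge0$ is equivalent to $r_k\ge0$, which is the first inequality in (19). ∎

## 4. Illustrative Examples

The Caputo definition is used in this section.

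**Example 1.** The first example of [6] has
$$f(x)=(-x_1+x_2^3,\ -x_1-x_2).$$
Eliminating $x_1$ from $x-hf(x)=y$ leaves a strictly increasing cubic in $x_2$, so (W) holds for all $h>0$. The function $V=\frac12x_1^2+\frac14x_2^4$ satisfies $V'f=-x_1^2-x_2^4\le-V$. The system is therefore Mittag-Leffler stable, uniformly over orders and step sizes. By Theorem 3, this is exactly the property that a function satisfying (16) certifies.

**Example 2.** This example shows that testing each constant order is not enough. Identify $\mathbb R^2$ with $\mathbb C$, and let $f(x)=\mu x$ with $\mu=1+\mathrm i/2$. For a constant order $\alpha\le1/4$ and $k_0=0$,
$$\big((1-s)^\alpha-\mu\big)\sum_{k\ge1}x(k)s^k=x(0)\sum_{k\ge1}q_{k-1}s^k.$$
The first factor has summable coefficients. It has no zero in the closed unit disc, because $|\arg(1-s)^\alpha|\le\pi/8<\arg\mu$. By Wiener's lemma its reciprocal also has summable coefficients, so $x(k)\to0$.

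However, $J(y)=2\mathrm iy$, and no admissible function satisfies (11) near the origin. Lemma 2 with $S=\{x(0)\}$ shows that time-varying orders in any interval $(0,\bar\alpha)$ amplify $x(0)\ne0$ by arbitrarily large factors.

**Example 3.** This example, modelled on the differential equation in [17], shows that Theorem 1 ii) fails if the orders are bounded away from zero. Let
$$f(x)=\Big(-x_1,\ \frac{x_1^2-1}{x_1^2+1}\,x_2\Big).$$
Then
$$x_1(k)=\tfrac12M_kx_1,\qquad x_2(k)=\tfrac12\big(1+x_1(k)^2\big)M_kx_2.$$

Restrict the orders to $[\underline\alpha,1)$ with $\underline\alpha>0$, and take an initial segment in $B_r$. By (6), one has $x_1(k)^2\le1/2$ after a number of steps that depends only on $r$ and $\underline\alpha$. No steps are needed if $r^2\le1/2$. Until then, the running maximum of $|x_2|$ grows by a factor of at most $1+r^2$ per step. Afterwards, (6) applies to $|x_2|$ with $\kappa=3/4$. Finally, $E(k)\ge2^{-(k-k_0)}$, so a small value of $E(k)$ forces $k-k_0$ to be large. The origin is therefore globally UAS over this restricted class of orders.

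Nevertheless, no compact convex set $Z\supset B_8$ satisfies $J(Z)\subset Z$. Suppose that one does, and choose $(y_1,Y)\in Z$ with the largest second coordinate, so that $Y\ge8$. Average this point with $(8,0)$ if $y_1\ge0$, and with $(-8,0)$ otherwise. The average has first coordinate of modulus at least $4$ and second coordinate $Y/2$. Since
$$J(y)=\Big(\frac{y_1}2,\ \frac12\Big(1+\frac{y_1^2}4\Big)y_2\Big),$$
its image has second coordinate at least $5Y/4$, a contradiction. In particular, no admissible function satisfies (13).

## 5. Conclusions

For well-posed nabla systems, convex Lyapunov functions are necessary and sufficient for stability that is uniform over initial segments and over time-varying orders in $(0,\bar\alpha)$. The reason is that the order can be scheduled to form arbitrary convex combinations of past states. When uniformity in the step size is added, the classical gradient test is exact for Mittag-Leffler stability. A corresponding converse holds at each constant order when the memory length and an on–off gain vary.

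The results do not characterize stability for a single constant order with full memory, or for orders bounded away from zero. Example 3 shows that a global theorem for those cases needs a larger class of Lyapunov functions. Finding that class, and extending the converse theorems to continuous time, remain open.

## References

[1] Y. Li, Y. Q. Chen, I. Podlubny, Mittag-Leffler stability of fractional order nonlinear dynamic systems, *Automatica* 45 (2009) 1965–1969.

[2] Z. Shi, H.-C. Zhou, A weakly singular Volterra integral equation and the fractional Lyapunov asymptotic stability theorem, arXiv:2611.25694.

[3] N. Aguila-Camacho, M. A. Duarte-Mermoud, J. A. Gallegos, Lyapunov functions for fractional order systems, *Commun. Nonlinear Sci. Numer. Simul.* 19 (2014) 2951–2957.

[4] H. T. Tuan, H. Trinh, Stability of fractional-order nonlinear systems by Lyapunov direct method, arXiv:1712.02921.

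[5] M. Gomoyunov, Fractional derivatives of convex Lyapunov functions and control problems in fractional order systems, arXiv:1710.07003.

[6] Y. Wei, Y. Chen, T. Liu, Y. Wang, Lyapunov functions for nabla discrete fractional order systems, *ISA Trans.* 88 (2019) 82–90; arXiv:1812.11368.

[7] J. L. Massera, Contributions to stability theory, *Ann. of Math.* 64 (1956) 182–206.

[8] Z.-P. Jiang, Y. Wang, A converse Lyapunov theorem for discrete-time systems with disturbances, *Systems Control Lett.* 45 (2002) 49–58.

[9] J. A. Gallegos, M. A. Duarte-Mermoud, Converse theorems in Lyapunov's second method and applications for fractional order systems, *Turk. J. Math.* 43 (2019) 1626–1639.

[10] Y. Wei, Y. Q. Chen, Converse Lyapunov theorem for nabla asymptotic stability without conservativeness, *IEEE Trans. Syst. Man Cybern. Syst.* 52 (2022).

[11] R. K. Brayton, C. H. Tong, Stability of dynamical systems: a constructive approach, *IEEE Trans. Circuits Syst.* 26 (1979) 224–234.

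[12] A. P. Molchanov, Ye. S. Pyatnitskiy, Criteria of asymptotic stability of differential and difference inclusions encountered in control theory, *Systems Control Lett.* 13 (1989) 59–64.

[13] A. A. Ahmadi, R. M. Jungers, SOS-convex Lyapunov functions and stability of difference inclusions, preprint, 2018.

[14] S. Elaydi, *An Introduction to Difference Equations*, 3rd ed., Springer, 2005.

[15] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[16] T. A. Khalid, N. E. Taha, Quadratic Lyapunov estimates for variable-order fractional derivatives: kernel monotonicity and definition-dependence, as cited in arXiv:2612.31891.

[17] A. A. Ahmadi, M. Krstic, P. A. Parrilo, A globally asymptotically stable polynomial vector field with no polynomial Lyapunov function, *Proc. 50th IEEE Conference on Decision and Control*, 2011.
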